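# A sharp orthogonality threshold for the adaptive LASSO in Tobit models with binary covariates

Claude

*Autonomous unpublished manuscript*

Chen et al. (2016) proposed an adaptive LASSO for responses censored at a detection limit, with weights taken from marginal regression. They asserted that it selects the true model when the relevant and irrelevant covariates are nearly uncorrelated. We give an exactly orthogonal design on which this fails, and we determine how much orthogonality restores it.

Let the $p$ covariates take the values $\pm1$, let the $k$ relevant ones be independent and balanced, and let every irrelevant one be orthogonal to all products of at most $t$ relevant ones. Assume that the nonzero slopes are of the order of the known noise level, that the limiting censoring rate lies in $(0,1)$, that $k$ and $p-k$ diverge, and that $n\ge k^6\log p$. We find an explicit critical order $t^*\asymp k^{2/3}$. If $t\ge(1+\epsilon)t^*$, the suitably tuned estimator is consistent and selects the true model on every such design. If $t\le(1-\epsilon)t^*$, there is a design on which every value of the tuning parameter either selects an irrelevant covariate or gives an estimation error of at least $k^{1/6-o(1)}$. For slopes of equal magnitude and 30% censoring, $t^*\approx0.26\,k^{2/3}$.

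Keywords and phrases: Adaptive LASSO, Bohr–Favard inequality, Irrepresentable condition, Partial orthogonality, Tobit model.

## 1. INTRODUCTION

Laboratory assays often cannot report values below a detection limit. In the HIV study of Chen et al. [1], about 30% of the neutralization measurements were undetected, and there were more candidate predictors than patients. Those authors combined the Tobit likelihood [2] with the adaptive LASSO [3], taking the weights from marginal regressions on the detected observations. Their theory follows that of Huang, Ma and Zhang [4] for the linear model. It rests on partial orthogonality, the requirement that irrelevant covariates be only weakly correlated with relevant ones. They describe this requirement as a limitation, and their simulations suggest that it might be relaxed.

The term has two meanings in the literature. For linear models it is a bound on correlations [4, 5]. For screening in generalized linear models, Fan and Song [6] use it for independence of the two groups of covariates. Other results on selection by $L_1$ penalties assume an irrepresentable condition, stated for the Gram matrix in linear regression [7, 8] and for the information matrix in logistic regression [9]. For censored responses, Müller and van de Geer [10] bound the error of a penalized least absolute deviations estimator. Jacobson and Zou [11] prove a strong oracle property for folded concave Tobit penalties, under conditions on the information matrix. Such conditions involve the unknown coefficients, and do not say how much dependence among the covariates is harmless.

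In this paper we show that the correlation condition of [1] has to be strengthened, and we find by how much. We consider orthogonality to all interactions of order at most $t$, which runs from zero correlation at $t=1$ to independence at $t=k$. Consider binary covariates whose relevant members are independent and balanced, with slopes of the order of the noise and a sufficiently large sample. We prove that simultaneous consistency of selection and estimation, over all such designs, has a sharp threshold of order $k^{2/3}$, and we obtain its constant. We also obtain the threshold for every power of the weights, and for marginal screening alone. We know of no earlier result of this kind for a nonlinear regression model.

The proofs draw on polynomial approximation. Under the normal law, the best $L^1$ approximations of degree $t$ to a step and to a ramp have errors of order $t^{-1/2}$ and $t^{-1}$ [12, 13]. Ganzburg [12] relates such problems to approximation by band-limited functions. For binary variables, the effect of limited independence on a step is studied in [14, 15, 16], and our smoothing argument is the one used in [16]. The duality with bounded functions orthogonal to low degrees appears in [13, 17]. These works treat one target function at a time. The adaptive LASSO depends on the product of a ramp correlation and a weighted step correlation, which cannot be extremal together. Our main technical step is to solve this joint problem on the discrete cube.

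Section 2 defines the estimator and describes the results. Section 3 gives the counterexample to [1], Section 4 evaluates the thresholds, and Section 5 discusses their scope. Formal statements and proofs are in the Appendices.

## 2. MODEL AND METHODS

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in\{-1,1\}^p$ and

$$Y=\max(Z+\varepsilon,0),\qquad Z=\beta_0+\sum_{l=1}^k\beta_lX_l .\tag{1}$$

The error $\varepsilon\sim N(0,1)$ is independent of $\mathbf X$. Its variance is treated as known, as it is in the theory of [1]. Write $S=\{1,\dots,k\}$, $X_0=1$ and $\bar{\mathbf X}=(X_0,\dots,X_k)^{\mathrm T}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.1 The penalized estimator

Let $\psi(z,y)=(y-z)^2/2$ for $y>0$ and $\psi(z,0)=-\log\{1-\Phi(z)\}$. Primes denote derivatives in $z$. Regressing the detected responses on the $j$th covariate, as in [1], gives

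$$\widetilde\beta_j=\sum_iX_{ij}Y_i\Big/\sum_i1\{Y_i>0\},$$

which estimates $\eta_j=E(X_jY)/P(Y>0)$. For fixed $\gamma>0$, the estimator $\widehat{\boldsymbol\beta}$ minimizes

$$\frac1n\sum_{i=1}^n\psi\Big(\sum_{j=0}^pb_jX_{ij},Y_i\Big)+\lambda\sum_{j=1}^p|\widetilde\beta_j|^{-\gamma}|b_j| ,\tag{2}$$

with $b_j=0$ whenever $\widetilde\beta_j=0$. The proposal of [1] has $\gamma=1$, and its tuning parameter is $\lambda_n=n\lambda$.

Consider a fit that uses no irrelevant covariate and has error $h\in\mathbb R^{k+1}$. Its scores, for $0\le j\le p$, are

$$D_j(h)=-\frac1n\sum_iX_{ij}\psi'(Z_i+h^{\mathrm T}\bar{\mathbf X}_i,Y_i)=D_j(0)-\widehat\Gamma_j(h)^{\mathrm T}h,$$

$$\widehat\Gamma_j(h)=\frac1n\sum_iX_{ij}\bar{\mathbf X}_i\int_0^1\psi''(Z_i+u\,h^{\mathrm T}\bar{\mathbf X}_i,Y_i)\,du .$$

Collect the indices $j=0,\dots,k$ in a vector $D(h)$ and a symmetric matrix $\widehat\Gamma(h)$. By convexity, the fit minimizes (2) if and only if

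$$D(h)=\lambda\widehat s\qquad\text{and}\qquad|\widetilde\beta_j|^\gamma|D_j(h)|\le\lambda\ \text{ for all }j>k.\tag{3}$$

Here $\widehat s_0=0$, and $\widehat s_l$ is $|\widetilde\beta_l|^{-\gamma}$ times a subgradient of $|\cdot|$ at $\beta_l+h_l$. The first condition in (3) gives $h=\widehat\Gamma(h)^{-1}\{D(0)-\lambda\widehat s\}$. Therefore

$$D_j(h)=N_j(h)+\lambda\,\widehat\Gamma_j(h)^{\mathrm T}\widehat\Gamma(h)^{-1}\widehat s,\qquad N_j(h)=D_j(0)-\widehat\Gamma_j(h)^{\mathrm T}\widehat\Gamma(h)^{-1}D(0).\tag{4}$$

This is the primal-dual argument of [7, 8, 9].

### 2.2 Partial orthogonality of order t

We call the design *partially orthogonal of order $t$* if

$$E\Big(X_j\prod_{l\in T}X_l\Big)=0\qquad\text{for all }j>k\text{ and all }T\subseteq S\text{ with }|T|\le t.\tag{5}$$

To see why the order matters, put

$$m(z)=z\Phi(z)+\phi(z),\qquad w(z)=\Phi(z)-z\phi(z)+\frac{\phi(z)^2}{1-\Phi(z)} .$$

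Then $E(Y\mid\mathbf X)=m(Z)$. The expectations of $\widehat\Gamma(0)$ and $\widehat\Gamma_j(0)$ are $\Gamma=E\{w(Z)\bar{\mathbf X}\bar{\mathbf X}^{\mathrm T}\}$ and $\Gamma_j=E\{w(Z)X_j\bar{\mathbf X}\}$. If sampling noise is ignored in (4), covariate $j$ stays out of the model when

$$\Lambda_j=|\eta_j|^\gamma\,|\Gamma_j^{\mathrm T}\Gamma^{-1}s|<1,\qquad s_0=0,\quad s_l=\operatorname{sgn}(\beta_l)|\eta_l|^{-\gamma}.\tag{6}$$

Without censoring, both factors of $\Lambda_j$ vanish as soon as $t=1$. With censoring, $m$ resembles a ramp and $w$ resembles a step. We shall see that $|\eta_j|$ can then be of order $\sqrt k/t$ and the second factor of order $\sqrt{k/t}$. For $\gamma=1$, their product crosses one when $t\asymp k^{2/3}$.

### 2.3 The critical order

Let $\rho=\|\boldsymbol\beta_S\|$, $\theta=\boldsymbol\beta_S/\rho$ and $\beta_0=-c\rho$. The limiting censoring rate is $\Phi(c)$. Put

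$$q=1-\Phi(c),\qquad\mu=\phi(c)/q,\qquad v=1-\mu(\mu-c),$$

so that $\mu$ and $v$ are the mean and variance of a standard normal variable $N$ given $N>c$. Define

$$A=\frac{\mu-c}{v}\sum_l|\theta_l|^{1-\gamma},\qquad B=\Big\{\sum_l|\theta_l|^{-2\gamma}-\Big(\sum_l|\theta_l|^{1-\gamma}\Big)^2\Big\}^{1/2},$$

$$\Psi(A,B)=\sup_{y}\ E\{(A+BN)y(N)\}\,\{1-Ey(N)^2\}^\gamma ,$$

where $y$ ranges over measurable functions from $\mathbb R$ to $[-1,1]$. The critical order is

$$t^*=\frac{\pi^2}{8}\left\{2^{-\gamma}\mu^{1+\gamma}\Psi(A,B)\right\}^{2/(1+2\gamma)}.\tag{7}$$

The function $\Psi$ is positively homogeneous and Lipschitz. Constant functions $y$ and the Cauchy–Schwarz inequality give

$$c_\gamma A\le\Psi(A,B)\le c_\gamma(A^2+B^2)^{1/2},\qquad c_\gamma=\max_{0\le y\le1}y(1-y^2)^\gamma .\tag{8}$$

For slopes of comparable magnitude, it follows that $t^*\asymp k^{(1+\gamma)/(1+2\gamma)}$. For $\gamma=1$ and equal magnitudes we have $B=0$ and

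$$t^*=\frac{\pi^2}{24}\left\{\frac{\mu^2(\mu-c)}{v}\,k\right\}^{2/3}.\tag{9}$$

The results hold under the assumptions of Appendix A.2.

- Above $t^*$, the estimator is consistent and selects the true model on every design, provided that $\sqrt{\log p/n}\ll\lambda\ll k^{-1/2}$ (Theorem A.1).
- Below $t^*$, there is a design on which every fit within distance
$$\Delta_k=(k/t^*)^{1/2}/\log^2k$$
of the truth selects an irrelevant covariate (Theorem A.2). This holds for all $\lambda$ simultaneously, so it covers data-driven tuning. For $\gamma=1$, $\Delta_k=k^{1/6-o(1)}$.
- The marginal estimators rank all relevant covariates first above the smaller order
$$t^\dagger=\frac{\pi^2\mu}{16}\,\frac{\rho}{\min_{l\in S}|\beta_l|}\asymp\sqrt k,\tag{10}$$
and can fail to do so below it (Theorem A.3).

## 3. ANALYSIS OF AN ORTHOGONAL DESIGN

Theorem A.1 of [1] concerns fixed designs, so we first give a fixed design that contradicts it. Replicate the eight sign patterns of $(X_1,X_2,X_4)$ equally often, and set

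$$X_3=X_1X_2,\qquad Z=1+2.5X_1+2.5X_2 .$$

The expected censoring rate is 33%. Take $\gamma=1$ and $\sqrt n\ll\lambda_n\ll n$. Expectations in this section include averaging over the design.

The columns are centered, standardized and mutually orthogonal. Each $\widetilde\beta_j$ is $\sqrt n$-consistent for $\eta_j$, and $\eta_1=\eta_2>0$. Conditions (A1)–(A5) of [1] therefore hold, and the correlations in their condition (B1) are zero.

Suppose that the selected set is $\{1,2\}$. The fit is then the minimizer of (2) over the intercept and these two slopes. This minimizer is consistent, by convexity and because $\lambda\to0$. Since $N_3(h)=O_P(n^{-1/2})=o_P(\lambda)$, equation (4) gives $|\widetilde\beta_3D_3(h)|/\lambda\to\Lambda_3$ in probability. By (3), it suffices to show that $\Lambda_3>1$.

The function $f=w(Z)\bar{\mathbf X}^{\mathrm T}\Gamma^{-1}s$ depends only on $(X_1,X_2)$ and satisfies $E(f\bar{\mathbf X})=s$. Hence $f=(X_1+X_2)/\eta_1+aX_3$, where $a=\Gamma_3^{\mathrm T}\Gamma^{-1}s$. Because $f/w(Z)$ is affine, $E\{X_3f/w(Z)\}=0$, and this determines $a$. The values of $Z$ are $6,1,1,-4$, so

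$$\Lambda_3=\frac{m(6)-2m(1)+m(-4)}{m(6)-m(-4)}\cdot\frac{2\{1/w(-4)-1/w(6)\}}{1/w(-4)+2/w(1)+1/w(6)} .$$

We have $m(6)>6$ and $m(1)<1.09$, so the first factor exceeds $0.63$. We also have $1/w(-4)>1700$, while $1/w(1)$ and $1/w(6)$ are below $1.2$, so the second factor exceeds $1.99$. Thus $\Lambda_3>1.25$, and the probability of selecting the true model tends to zero.

The gap in [1] lies between their equations (A.11) and (A.12). The imputed responses in the optimality conditions depend on the fitted coefficients, but are then treated as if computed at the true ones. This replaces the information matrix in (6) by the Gram matrix.

## 4. NUMERICAL VALUES

Table 1 evaluates (9) and (10). The rate 30% is that of the HIV data in [1], and 15% and 38% are the rates in its simulations. The entries are asymptotic constants, and we make no claim about their accuracy for small $k$.

Table 1. Critical orders for slopes of equal magnitude and $\gamma=1$

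| Censoring rate | 15% | 30% | 38% | 50% |
|---|---|---|---|---|
| Adaptive LASSO, $t^*/k^{2/3}$ | 0.12 | 0.26 | 0.35 | 0.51 |
| Marginal screening, $t^\dagger/k^{1/2}$ | 0.17 | 0.31 | 0.38 | 0.49 |

When $\gamma=1$, the quantity $A$ does not depend on the magnitudes of the slopes. By (8), unequal magnitudes can only raise $t^*$.

## 5. DISCUSSION

No fixed order of partial orthogonality guarantees consistent selection and estimation by the Tobit adaptive LASSO. A higher power of the weights lowers the exponent of the required order toward $1/2$, but never to it. Between $t^\dagger$ and $t^*$, the initial estimator already ranks the covariates correctly, and the likelihood step can still introduce a false one. For the tuning parameters of Theorem A.1, the failure can occur with a well-conditioned information matrix.

The restriction to binary covariates with independent relevant members matters only for the positive result. The lower bound carries over to any larger class of designs. We have not optimized the condition $n\ge k^6\log p$, and we have not treated estimation of the error variance.

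Theorem A.2 does not exclude a heavily shrunken fit, farther than $\Delta_k$ from the truth, that has the correct support. It therefore does not cover procedures that refit every model on the solution path. Our results also do not bear on whether the particular B cell subsets reported in [1] are the right ones.

## APPENDICES

### A.1 Initial statements

Limits are taken as $k\to\infty$. The positive constants $C$ and $\kappa$ may change from line to line, and do not depend on $k$, $n$, $p$ or the design. Norms without subscripts are Euclidean or operator norms, and $\widehat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$. A *unit form* is a variable $L=a^{\mathrm T}\bar{\mathbf X}$ with $\|a\|=1$.

Let $\mathcal P_t$ be the real polynomials in $\mathbf X_S$ of degree at most $t$. Let $\mathcal G_t$ be the functions $g(\mathbf X_S)$ with $|g|\le1$ that are orthogonal to $\mathcal P_t$. Condition (5) says that $g_j=E(X_j\mid\mathbf X_S)$ lies in $\mathcal G_t$. Every member of $\mathcal G_t$ is the conditional mean of some binary covariate. Put

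$$\tau=\sqrt{2t},\qquad U=\theta^{\mathrm T}\mathbf X_S,\qquad V=\tau(U-c).$$

Let $\Gamma^\circ$ be the value that $E(1\{U>c\}\bar{\mathbf X}\bar{\mathbf X}^{\mathrm T})$ would take if $\mathbf X_S$ were standard normal. Its eigenvalues are $q$ and those of a fixed positive definite $2\times2$ matrix. Let $s^\circ_0=0$ and $s_l^\circ=\operatorname{sgn}(\beta_l)|\beta_l|^{-\gamma}$. For $g\in\mathcal G_t$ define

$$\eta_g=\frac{E(gY)}{P(Y>0)},\qquad\Gamma_g^\circ=E(g1\{U>c\}\bar{\mathbf X}),\qquad\Lambda(g)=|\eta_g|^\gamma\,(\Gamma_g^{\circ})^{\mathrm T}(\Gamma^\circ)^{-1}s^\circ .$$

Note that $\Lambda(-g)=-\Lambda(g)$.

We use the Bohr–Favard inequality in the form proved by Hörmander [18]. If $J$ is a bounded real function on $\mathbb R$, its Fourier transform vanishes on $(-1,1)$, and $|J''|\le1$ almost everywhere in the sense of distributions, then $|J|\le\pi^2/8$.

### A.2 Assumptions

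(C1) The rows are independent and identically distributed, $\mathbf X\in\{-1,1\}^p$, and $\mathbf X_S$ is uniform on $\{-1,1\}^k$.

(C2) $K^{-1}\le|\beta_l|\le K$ for $l\in S$, and $\beta_0=-c\rho$. The constants $K\ge1$, $c\in\mathbb R$ and $\gamma>0$ are fixed.

(C3) $k\to\infty$, $p-k\to\infty$ and $n\ge k^6\log p$.

(C4) The design satisfies (5).

Remark: Condition (C2) gives $\rho\asymp\sqrt k$ and $|\theta_l|\asymp k^{-1/2}$. Condition (C3) allows $p$ to be far larger than $n$, and also allows $n$ to be arbitrarily large. Nothing is assumed about dependence among the irrelevant covariates. Conditions (C1) and (C2) are in force in all the lemmas.

### A.3 Preliminary lemmas

The first lemma shows that degree $t$ corresponds to frequency $\tau$.

**Lemma A.1.**

1. *If $g\in\mathcal G_t$, $L$ is a unit form, and $\xi\in\mathbb R^k$ has norm $y\tau$ with $y\le1$, then*
$$|E(gLe^{\mathrm i\xi^{\mathrm T}\mathbf X_S})|\le(2+2t)^{1/2}(y^2e^{1-y^2})^{t/2}.$$
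2. *If $t\to\infty$, $\|\xi\|/\tau\to y\in(1,\infty)$ and $\|\xi\|_\infty\to0$, then $|E(Pe^{\mathrm i\xi^{\mathrm T}\mathbf X_S})|\le o(1)E|P|$ uniformly over $P\in\mathcal P_t$.*

*Proof.* Write $\xi=y\tau u$ with $\|u\|=1$. The entire function $F(z)=E\{gL\exp(zu^{\mathrm T}\mathbf X_S)\}$ has a zero of order at least $t$ at the origin. Let $x=\operatorname{Re}z$. Under the law tilted by $\exp(xu^{\mathrm T}\mathbf X_S)$, the coordinates are independent with means $\tanh(xu_l)$. The second moment of $L$ under this law is thus at most $2+x^2$. Hence

$$|F(z)|\le(2+x^2)^{1/2}\prod_l\cosh(xu_l)\le(2+x^2)^{1/2}e^{x^2/2}.$$

On the circle $|z|=\tau$ this gives $|F(z)e^{-z^2/4}|\le(2+2t)^{1/2}e^{t/2}$. The Schwarz lemma at $z=\mathrm iy\tau$ proves part 1.

For part 2 we need a restricted range inequality of the type in [19], which we derive directly. Let $h_j$ be the orthonormal Hermite functions and $K_t=\sum_{j\le t}h_j^2$. For $a>0$, Mehler's formula gives

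$$K_t(x)\le e^{at}\sum_{j\ge0}e^{-aj}h_j(x)^2=C_a\exp\{at-x^2\tanh(a/2)\}.$$

Fix $y_0\in(1,y)$ and take $a$ small. Then $K_t(x)\le Ce^{-\kappa x^2}$ for $|x|\ge y_0\tau$. Suppose that $f(x)=Q(x)e^{-x^2/2}$, with $\deg Q\le t$ and $|f|\le1$ on $\mathbb R$. From $|f|^2\le\|f\|_2^2K_t$ we obtain $\|f\|_2^2\le2y_0\tau+o(1)\|f\|_2^2$. Consequently $|f(x)|\le Ce^{-\kappa t}$ for $|x|\ge y_0\tau$.

Now let $E|P|=1$ and $\alpha_l=\tan\xi_l$, and take

$$Q(x)=E\Big\{P\prod_l\big(1+\mathrm ix\alpha_lX_l/\|\alpha\|\big)\Big\}.$$

This polynomial has degree at most $t$. For real $x$, the product has modulus at most $e^{x^2/2}$, so $|f|\le1$. Finally,

$$|E(Pe^{\mathrm i\xi^{\mathrm T}\mathbf X_S})|=|Q(\|\alpha\|)|\prod_l\cos\xi_l\le|f(\|\alpha\|)|\,e^{(\|\alpha\|^2-\|\xi\|^2)/2},$$

and $0\le\|\alpha\|^2-\|\xi\|^2=o(t)$. □

Define

$$f_0(x)=\frac{\sin^2(x/2)}{x^2}+\frac{\cos^2(x/2)}{(x+\pi)^2}.$$

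Then $f_0(x)\asymp(1+x^2)^{-1}$, and $\widehat f_0$ is continuous and supported in $[-1,1]$. The use of such a function in local limit theorems is classical [20, Chapter 10].

**Lemma A.2.**

1. *For every unit form $L$ and $1\le T\le C\sqrt k$,*
$$E\frac{1+L^2}{1+T^2(U-c)^2}\le\frac CT .$$
2. *$\|E(1\{U>c\}\bar{\mathbf X}\bar{\mathbf X}^{\mathrm T})-\Gamma^\circ\|\to0$.*
3. *Let $t\to\infty$ and $t=o(k)$. Let $W=\zeta^{\mathrm T}\mathbf X_S$, where $\zeta\perp\theta$, $\|\zeta\|_\infty=O(k^{-1/2})$ and $\|\zeta\|\to\omega\ge0$. Let $M_k$ be $\tau/\phi(c)$ times the law of $(V,W)$, and let $\mathcal N=N(0,\omega^2)$. Then $f_0(x)M_k(dx,dz)$ converges weakly to $f_0(x)\,dx\,\mathcal N(dz)$.*

*Proof.* For real $\xi$ with $|\xi|\le\kappa\sqrt k$, put $\alpha_l=\tan(\xi\theta_l)$. Independence gives

$$E(L^2e^{\mathrm i\xi U})=\Big\{\Big(a_0+\mathrm i\sum_{l\ge1}a_l\alpha_l\Big)^2+\sum_{l\ge1}a_l^2(1+\alpha_l^2)\Big\}\prod_l\cos(\xi\theta_l).\tag{A.1}$$

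Its modulus is at most $C(1+\xi^2)e^{-\xi^2/2}$. Fourier inversion yields $E\{L^2f_0(T(U-c))\}\le C/T$ for $T\le\kappa\sqrt k$. The constant 1 is also a unit form, and larger $T$ follow by monotonicity. This proves part 1.

For part 2, take any sequence of unit forms, and pass to a subsequence along which $a_0$ and $\sum_la_l\theta_l$ converge. For fixed $\xi$, (A.1) has the same limit as its analogue for normal $\mathbf X_S$. The probability measures $E(L^2;U\in\cdot)$ therefore have the same weak limit in the two cases. This limit has a density, so the masses of $(c,\infty)$ have the same limit too.

For part 3, Fourier inversion gives, for real $a$ and $b$,

$$\tau E\{f_0(V)e^{\mathrm iaV+\mathrm ibW}\}=\frac1{2\pi}\int\widehat f_0(\xi/\tau-a)\,e^{-\mathrm i\xi c}\prod_l\cos(\xi\theta_l+b\zeta_l)\,d\xi .$$

On the range of integration the arguments of the cosines tend to zero uniformly, so the product lies between $0$ and $e^{-\xi^2/2}$. By dominated convergence the limit is $\phi(c)\widehat f_0(-a)e^{-b^2\omega^2/2}$. Lévy's continuity theorem completes the proof. □

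Let $H_1(x)=1\{x>0\}$ and $H_2(x)=\max(x,0)$. Fix a real even Schwartz function $\chi$ whose Fourier transform equals one near zero and is supported in $[-1/2,1/2]$. Put $R_r=H_r-H_r*\chi$ for $r=1,2$. Convolution with $\chi$ preserves affine functions, so $R_1$ and $R_2$ are bounded and decrease faster than any power.

**Lemma A.3.** *Let $t\to\infty$ and $t=o(k)$. Uniformly over $g\in\mathcal G_t$ and unit forms $L$,*

$$E\{gLH_r(V)\}=E\{gLR_r(V)\}+O(e^{-\kappa t})=O(1/\tau),\qquad r=1,2.$$

*In particular, $\|\Gamma_g^\circ\|\le C/\tau$.*

*Proof.* The $r$th derivative of $H_r*\chi$ is $\chi$. Thus $H_r*\chi$ differs by an affine function from

$$\frac1{2\pi}\int\widehat\chi(\xi)(\mathrm i\xi)^{-r}\Big\{e^{\mathrm i\xi x}-\sum_{j<r}(\mathrm i\xi x)^j\Big\}d\xi .$$

Set $x=V$, multiply by $gL$ and take expectations. The polynomial terms vanish. By Lemma A.1(1), the remainder is at most

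$$C\sqrt t\int_{|\xi|\le1/2}|\xi|^{-r}(\xi^2e^{1-\xi^2})^{t/2}d\xi=O(e^{-\kappa t}).$$

The bound $O(1/\tau)$ follows from Lemma A.2(1) with $T=\tau$. □

We now solve the joint extremal problem.

**Lemma A.4.** *In the setting of Lemma A.2(3), let $a_k\to a\ge0$ and put*

$$I_1(g)=\frac{\tau}{\phi(c)}E\{g(a_k+W)H_1(V)\},\qquad I_2(g)=\frac{\tau}{\phi(c)}E\{gH_2(V)\}.$$

*Then*

$$\sup_{g\in\mathcal G_t}|I_2(g)|\to\frac{\pi^2}8,\qquad\sup_{g\in\mathcal G_t}|I_1(g)||I_2(g)|^\gamma\to\frac\pi2\Big(\frac{\pi^2}8\Big)^\gamma\Psi(a,\omega).$$

*Proof. Upper bounds.* Take any sequence $g\in\mathcal G_t$. The two positive measures

$$\frac{\tau}{\phi(c)}E\{(1\pm g)f_0(V);(V,W)\in\cdot\}$$

add up to $2f_0M_k$. They are therefore tight and converge along a subsequence. By Lemma A.2(3), their limits have the form $(1\pm G)f_0\,dx\,d\mathcal N$ with $|G|\le1$. Hence

$$\frac{\tau}{\phi(c)}E\{gF(V,W)\}\to\iint GF\,dx\,d\mathcal N\tag{A.2}$$

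whenever $F$ is continuous almost everywhere and $|F(x,z)|\le C(1+|z|)f_0(x)$. The factor $1+|z|$ is allowed because Lemma A.2(1) bounds $\int z^2f_0\,dM_k$.

Take $F(x,z)=f(x)e^{\mathrm ibz}$ with $\widehat f\in C_c^\infty(-1,1)$. Then $F(V,W)$ is an integral of exponentials with frequency vectors $\xi\tau\theta+b\zeta$. For large $k$ their norms are at most $y_0\tau$, for some $y_0<1$. By Lemma A.1(1), the limit in (A.2) is zero. Since $b$ is arbitrary, $\int G(x,z)f(x)dx=0$ for $\mathcal N$-almost every $z$. By separability of $L^1$, one null set serves for all such $f$.

For $z$ outside this set, define $J_z(x)=\int G(x',z)R_2(x'-x)\,dx'$. This function is bounded, its Fourier transform vanishes on $(-1,1)$, and

$$J_z'(0)=-\int G(x,z)R_1(x)\,dx,\qquad J_z''=G-G*\chi=G .$$

The Bohr–Favard inequality gives $|J_z|\le\pi^2/8$. Taylor's formula gives $\pm J_z(x)\ge\pm J_z(0)\pm xJ_z'(0)-x^2/2$. Maximizing over $x$, we find

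$$|J_z(0)|+\tfrac12J_z'(0)^2\le\pi^2/8 .$$

Put $y(z)=-(2/\pi)J_z'(0)$, which lies in $[-1,1]$. Lemma A.3 and (A.2) yield

$$\lim I_1(g)=\frac\pi2\int(a+z)y\,d\mathcal N,\qquad\lim|I_2(g)|\le\frac{\pi^2}8\Big(1-\int y^2d\mathcal N\Big).\tag{A.3}$$

Both upper bounds follow.

*Lower bounds.* It suffices to approach equality in (A.3) for each continuous periodic $y:\mathbb R\to[-1,1]$. Indeed, these functions are dense in $L^2(\mathcal N)$ among functions bounded by one. When $\omega=0$, constant functions attain $\Psi$ by (8). The choice $y=0$ gives the first assertion.

Take the shifted square wave

$$G(x,z)=\operatorname{sgn}\cos\{x-\pi y(z)/2\}.$$

The associated $J_z$ is its periodic second antiderivative with mean zero. Explicitly,

$$J_z(x)=\tfrac12\{x-\pi y(z)/2\}^2-\pi^2/8\qquad\text{for }|x-\pi y(z)/2|\le\pi/2 .$$

Thus $\iint G(a+z)R_1\,dx\,d\mathcal N$ and $|\iint GR_2\,dx\,d\mathcal N|$ equal the two right-hand sides in (A.3).

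Let $G_M$ be the Fejér means of $G$ in both variables. They are real trigonometric polynomials bounded by one, and their frequencies in $x$ are odd integers. They converge to $G$ at its continuity points, hence almost everywhere for $dx\,d\mathcal N$. Choose $M$ large and then $\delta>0$ small. The two integrals for $\widetilde G(x,z)=G_M((1+\delta)x,z)$ are then as close as we wish to those for $G$.

The variable $\widetilde g=\widetilde G(V,W)$ is a combination of a fixed number of exponentials, with bounded coefficients. Lemma A.1(2) applies to each of them. So the functional $P\mapsto E(\widetilde gP)$ has norm $\epsilon_k\to0$ on $\mathcal P_t$ with the $L^1$ norm. By the Hahn–Banach theorem, it is represented by a function $g'$ with $|g'|\le\epsilon_k$. Then

$$g=(\widetilde g-g')/(1+\epsilon_k)$$

lies in $\mathcal G_t$, and $|g-\widetilde g|\le2\epsilon_k$. By Lemmas A.3 and A.2, $I_1(g)$ and $I_2(g)$ converge to the two integrals for $\widetilde G$. □

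**Lemma A.5.** *We have $\max_{l\in S}|\eta_l/\beta_l-1|\to0$. If $t\to\infty$ and $t=o(k)$, then*

$$\sup_{g\in\mathcal G_t}|\eta_g|\sim\frac{\pi^2\mu\rho}{16t},\qquad\sup_{g\in\mathcal G_t}|\Lambda(g)|\sim\Big(\frac{t^*}t\Big)^{\gamma+1/2}.$$

*Proof.* By the central limit theorem, $P(Y>0)$ and $E\Phi(Z\pm2K)$ tend to $q$. Since $m'=\Phi$,

$$E(X_lY)=\frac12\int_{-\beta_l}^{\beta_l}E\Phi(Z-\beta_lX_l+x)\,dx=\beta_l\{q+o(1)\}$$

uniformly in $l$. This is the first assertion.

Next, $|m(z)-H_2(z)|\le C/(1+z^2)$ and $Z=\rho V/\tau$. Lemma A.2(1) with $T=\rho$ gives $E(gY)=(\rho/\tau)E\{gH_2(V)\}+O(k^{-1/2})$. Therefore, uniformly in $g$,

$$\eta_g=\frac{\mu\rho}{2t}\{I_2(g)+o(1)\}.\tag{A.4}$$

Let $k_\gamma=k^{(1+\gamma)/2}$ and $A_0=\sum_l|\theta_l|^{1-\gamma}\asymp k_\gamma$. Define $\zeta$ by $\rho^\gamma s_S^\circ=A_0\theta-k_\gamma\zeta$. Then $\zeta\perp\theta$, $\|\zeta\|=B/k_\gamma$ and $\|\zeta\|_\infty=O(k^{-1/2})$.

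For standard normal $\mathbf X_S$, the means of $1\{U>c\}(U-\mu)\bar{\mathbf X}$ and $1\{U>c\}W\bar{\mathbf X}$ are $(0,qv\theta)$ and $(0,q\zeta)$. With $a_k=A/k_\gamma$, it follows that

$$\rho^\gamma\bar{\mathbf X}^{\mathrm T}(\Gamma^\circ)^{-1}s^\circ=\frac{A_0(U-\mu)}{qv}-\frac{k_\gamma W}q=\frac{A_0V}{qv\tau}-\frac{k_\gamma}q(a_k+W).$$

Multiply by $gH_1(V)$ and take expectations. By Lemma A.3, the first term contributes $O(k_\gamma/\tau^2)$. Together with (A.4), this gives

$$|\Lambda(g)|=\Big(\frac\mu{2t}\Big)^\gamma\frac{\mu k_\gamma}\tau\big\{|I_1(g)||I_2(g)|^\gamma+o(1)\big\}.$$

Every subsequence has a further subsequence along which $\|\zeta\|$ converges and $a_k$ has a positive limit. Lemma A.4, the homogeneity and continuity of $\Psi$, and (7) give the remaining assertions. □

The last lemma passes from the population to the sample. Write $\delta_n=\sqrt{\log p/n}$, so that $\delta_n\le k^{-3}$.

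**Lemma A.6.** *Under (C1)–(C4), the following hold with probability tending to one.*

1. *$\max_j|D_j(0)|\le C\delta_n$ and $\max_j|\widetilde\beta_j-\eta_j|\le C\sqrt k\,\delta_n$.*
2. *For $0\le j\le p$ and $\|h\|\le\Delta_k$, each entry of $\widehat\Gamma_j(h)$ is within $k^{-2}$ of its expectation and is $C\sqrt k$-Lipschitz in $h$.*
3. *If $t\asymp t^*$, then uniformly over $\|h\|\le\Delta_k$ and $j>k$,*
$$\|\widehat\Gamma(h)-\Gamma^\circ\|=o(1),\qquad\|\widehat\Gamma_j(h)-\Gamma_{g_j}^\circ\|=o(1/\tau).$$
*The same bounds hold for the expectations of $\widehat\Gamma(h)$ and $\widehat\Gamma_j(h)$.*

*Proof.* The residual $\varepsilon^*=-\psi'(Z,Y)$ equals $E(\varepsilon\mid\mathbf X,Y)$. Given $\mathbf X$, it is centered, and it is sub-Gaussian with constant one by Jensen's inequality. The variables $X_jY$ have sub-Gaussian norm $O(\sqrt k)$, and $P(Y>0)\to q$. A union bound proves part 1.

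Let $\nu=\phi/(1-\Phi)$. Then $\psi''(z,y)$ equals $1$ for $y>0$ and $\nu'(z)$ for $y=0$. We use the elementary facts that $0<\nu'<1$, that $\nu'(z)\le Ce^z$, and that $\nu''$ is bounded. Each entry of $\widehat\Gamma_j(h)$ is thus an average of independent variables in $[-1,1]$ that are $C\sqrt k$-Lipschitz in $h$. Apply Hoeffding's inequality on a net of mesh $1/n$. The largest deviation is at most $C\{(k\log n+\log p)/n\}^{1/2}$, which is $o(k^{-2})$ by (C3). This proves part 2.

By part 2, it suffices to prove part 3 for the expectations. We have

$$E\{\psi''(Z+x,Y)\mid\mathbf X\}=\Phi(Z)+\{1-\Phi(Z)\}\nu'(Z+x).$$

This differs from $1\{Z>0\}$ by at most one, and by at most $Ce^{-|Z|/2}$ when $|x|\le|Z|/2$. Put $M=\Delta_k\log k$. For $|x|\le M$, the difference is therefore at most $C/(1+Z^2/M^2)$.

The event $|h^{\mathrm T}\bar{\mathbf X}|>M$ has probability at most $Ce^{-\kappa\log^2k}$. Its contribution is negligible, since unit forms are bounded by $\sqrt{k+1}$. Apply Lemma A.2(1) with $T=\rho/M\asymp\tau\log k$. It shows that replacing $\psi''$ by $1\{U>c\}$ changes $E\widehat\Gamma(h)$ and $E\widehat\Gamma_j(h)$ by $O(1/(\tau\log k))$ in norm. Lemma A.2(2) completes the proof. □

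### A.4 Selection properties of the adaptive LASSO

Fix $\epsilon\in(0,1)$. The error $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|$ includes the intercept.

**Theorem A.1** (*Consistency above the critical order*). *Assume (C1)–(C4) with $t\ge(1+\epsilon)t^*$, and let $\sqrt{\log p/n}\ll\lambda\ll k^{-1/2}$. With probability tending to one, (2) has a unique minimizer, $\operatorname{sgn}\widehat\beta_j=\operatorname{sgn}\beta_j$ for $1\le j\le p$, and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le C\lambda\sqrt k$.*

The next theorem shows that the constant in $t^*$ cannot be lowered, for any coefficient vector allowed by (C2).

**Theorem A.2** (*Failure below the critical order*). *Assume (C2) and (C3), and let $t\le(1-\epsilon)t^*$. There are designs satisfying (C1) and (C4) for which the following event has probability tending to one: for every $\lambda\ge0$, every minimizer of (2) with $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le\Delta_k$ selects an irrelevant covariate.*

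*If $\lambda$ is restricted to $\lambda\ge\ell_k/\sqrt n$ for some $\ell_k\to\infty$, the designs can be chosen so that any $t+1$ covariates are independent and the information matrix of all $p+1$ coefficients has bounded condition number.*

Both proofs use one expansion. Condition (5) becomes stronger as $t$ grows, so we may take $t=\lceil(1+\epsilon)t^*\rceil$ in the first theorem and $t=\lfloor(1-\epsilon)t^*\rfloor$ in the second. Then $(\sqrt k/t)^\gamma\asymp\tau/\sqrt k$.

Work on the event of Lemma A.6. By that lemma and Lemma A.5, uniformly over $j>k$,

$$|\eta_j|^\gamma\le C\tau/\sqrt k,\qquad|\widetilde\beta_j|^\gamma=|\eta_j|^\gamma+o(\tau/\sqrt k).$$

Suppose that $\|h\|\le\Delta_k$ and $D(h)=\lambda\widehat s$. At most $K^2\Delta_k^2=o(k)$ fitted slopes differ in sign from the true ones, and $\widetilde\beta_l/\beta_l\to1$ uniformly on $S$. Hence $\|\widehat s-s^\circ\|=o(\sqrt k)$. Also $\|s^\circ\|\le C\sqrt k$ and $\|\Gamma_{g_j}^\circ\|\le C/\tau$. Substitution in (4) gives

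$$|\widetilde\beta_j|^\gamma D_j(h)=|\widetilde\beta_j|^\gamma N_j(h)+\lambda\{\Lambda(g_j)+o(1)\},\tag{A.5}$$

$$|\widetilde\beta_j|^\gamma|N_j(h)|\le C|D_j(0)|+Ck^{-1/2}\|D(0)\|,\tag{A.6}$$

uniformly in $h$, $\lambda$ and $j>k$.

*Proof of Theorem A.1.* Restrict (2) to the intercept and the slopes in $S$. For $\|h\|\le1$, Lemma A.6 shows that its value at $h$ exceeds its value at $0$ by at least

$$\kappa\|h\|^2-C\sqrt k(\delta_n+\lambda)\|h\| .$$

The restricted objective is strictly convex, because $\psi''>0$ and the vectors $\bar{\mathbf X}_i$ span $\mathbb R^{k+1}$. It therefore has a unique minimizer, with $\|h\|\le C\lambda\sqrt k\to0$. The signs of its slopes are correct.

By Lemma A.5, $\max_j|\Lambda(g_j)|\le1-\kappa$ for large $k$. The right-hand side of (A.6) is $O(\delta_n)=o(\lambda)$. Thus the inequalities in (3) hold strictly, and the restricted minimizer minimizes (2).

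Since $\psi$ is strictly convex, all minimizers have the same fitted values and hence the same scores. The strict inequalities force all of them to vanish on the irrelevant covariates. This gives uniqueness. □

*Proof of Theorem A.2.* By Lemma A.5, there is $g\in\mathcal G_t$ with $\Lambda(g)\to(1-\epsilon)^{-\gamma-1/2}>1$. After multiplying $g$ by a constant slightly below one, we have $|g|\le1-\kappa$ and $\Lambda(g)\ge1+\kappa$. Given $\mathbf X_S$, let the irrelevant covariates be independent with mean $g(\mathbf X_S)$.

The inequality $\Lambda(g)>1$ forces $|\eta_g|^\gamma\ge\kappa\tau/\sqrt k$, so no $\widetilde\beta_j$ is zero. We show that the inequality in (3) fails for some $j$ whenever $\|h\|\le\Delta_k$ and $D(h)=\lambda\widehat s$. Note that $\operatorname{cov}\{D(0)\}\le I/n$, so $\|D(0)\|=O_P(\sqrt{k/n})$.

*Case 1: $\lambda\ge\sqrt{k/n}$.* For $j=k+1$, the right-hand side of (A.6) is $O_P(n^{-1/2})$ and does not depend on $\lambda$. By (A.5), $|\widetilde\beta_j|^\gamma D_j(h)>\lambda$ for all such $\lambda$, with probability tending to one.

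*Case 2: $0\le\lambda<\sqrt{k/n}$.* Since $h=\widehat\Gamma(h)^{-1}\{D(0)-\lambda\widehat s\}$, we have $\|h\|\le Ck/\sqrt n\le Ck^{-2}$ with probability tending to one. By Lemma A.6(2), the entries of $\widehat\Gamma(h)-\Gamma$ and $\widehat\Gamma_j(h)-\Gamma_j$ are then $O(k^{-3/2})$. Hence

$$\|\widehat\Gamma(h)^{-1}\widehat\Gamma_j(h)-\Gamma^{-1}\Gamma_j\|=O(k^{-1/2}).$$

The vector $\Gamma^{-1}\Gamma_j$ is nonrandom, bounded, and the same for all $j>k$. Therefore

$$N_j(h)=D_j(0)+O_P(n^{-1/2})\tag{A.7}$$

uniformly in $j>k$ and in these $h$.

Condition on all $(\mathbf X_{iS},Y_i)$, and write $g_{(i)}=g(\mathbf X_{iS})$. The variables

$$\sqrt nD_j(0)=n^{-1/2}\sum_iX_{ij}\varepsilon_i^*,\qquad j>k,$$

are then independent and identically distributed. Their mean $n^{-1/2}\sum_ig_{(i)}\varepsilon_i^*$ is $O_P(1)$. Their variance $n^{-1}\sum_i(1-g_{(i)}^2)\varepsilon_i^{*2}$ is bounded away from zero with probability tending to one, because $E\varepsilon^{*2}\ge P(Z>0)/2$ and $E\varepsilon^{*4}\le3$. Moreover, $n^{-3/2}\sum_i|\varepsilon_i^*|^3=o_P(1)$.

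The Berry–Esseen theorem and $p-k\to\infty$ now give $\max_{j>k}\sqrt nD_j(0)\to\infty$ in probability. By (A.7), some $j$ has $N_j(h)>0$ for all these $h$. For this $j$, (A.5) gives $|\widetilde\beta_j|^\gamma D_j(h)>\lambda$. This proves the first assertion.

For the second, Case 1 applies to all $\lambda\ge\ell_k/\sqrt n$ and uses only $X_{k+1}$. Replace the other irrelevant covariates by independent fair signs. Every nonempty product of at most $t+1$ distinct covariates then has mean zero, so any $t+1$ covariates are independent.

The information matrix has diagonal blocks $\Gamma$ and $Ew(Z)\,I_{p-k}$, and its only other nonzero entries are those of $\Gamma_{k+1}$. By Lemmas A.3 and A.6, $\|\Gamma-\Gamma^\circ\|\to0$, $Ew(Z)\to q$ and $\|\Gamma_{k+1}\|\to0$. Its condition number is therefore bounded. □

### A.5 The threshold for the marginal regression estimators

**Theorem A.3.** *Assume (C2) and (C3), and let $\mathcal E$ be the event that $\max_{j>k}|\widetilde\beta_j|<\min_{l\in S}|\widetilde\beta_l|$. If $t\ge(1+\epsilon)t^\dagger$, then $P(\mathcal E)\to1$ for all designs satisfying (C1) and (C4). If $t\le(1-\epsilon)t^\dagger$, then $P(\mathcal E)\to0$ for some such designs.*

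*Proof.* As before, we may take $t\sim(1\pm\epsilon)t^\dagger$. By Lemma A.5 and (10),

$$\sup_{g\in\mathcal G_t}|\eta_g|\Big/\min_{l\in S}|\eta_l|\to\frac1{1\pm\epsilon},$$

and the denominator is bounded away from zero. By Lemma A.6(1), $\max_j|\widetilde\beta_j-\eta_j|\to0$ in probability. This gives the first assertion. For the second, let one irrelevant covariate have a conditional mean that attains the supremum, and let the others be independent fair signs. □
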